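# Local Gradients Are Universally Optimal in Weakly Interacting Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a team of $N$ agents can learn a globally optimal policy from polynomially many samples, and whether local policy gradients then suffice. We study Markov games in which the joint effect of any $j$ agents is at most $L_j/N^j$. The agents may all be different. Our algorithm uses local gradient estimates to split the team into a bounded number of parameter-sharing groups.

For log-convex $(L_j)$, it reaches any fixed accuracy in polynomial time if $\sum_j L_{j-1}/L_j=\infty$. Otherwise every learner needs exponentially many samples. The same algorithm is optimal under every convex structural assumption that is stable under relabeling agents and adding idle ones, without being told the assumption. For each integer $k\ge2$ and each $\eta>0$, it matches with $O(N^{k+\eta})$ samples whatever any learner guarantees with $o(N^{k+1})$ samples, provided that learner tolerates small smooth misspecification. Beyond $N^2$ samples, the attainable accuracy can therefore improve only at integer powers of $N$.

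## 1 Introduction

Policy gradient methods are a standard tool in cooperative multi-agent reinforcement learning (MARL). Each agent needs only the gradient of the common reward with respect to its own policy. The theory of these methods generally stops at a Nash equilibrium (Leonardos et al., 2022; Ding et al., 2022), whose value can be far below the team optimum.

Zhao et al. (2023) went further. They let each agent condition on the actions of its predecessors and proved that $K$ rounds of sequential PPO approach the global optimum at rate $O(N/\sqrt K)$, up to estimation errors. Those errors are multiplied by concentrability coefficients. For a deterministic optimal policy, the coefficient is already at least $|\mathcal A|^{N/2}$ at the uniform initial policy. Some such cost is unavoidable, because a game may reward a single joint action.

Three issues remain. (1) Tractability: we lack a criterion for which games can be solved with polynomially many samples. (2) Locality: a tractable class might require more than local gradients. (3) Rate: the degree of the polynomial is unknown. This leads to the question:

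> *Which cooperative games can be solved to global optimality with polynomially many samples, and are local gradients always enough to solve them?*

We answer it for weakly interacting games. We assume no homogeneity, realizability, concentrability or known interaction graph.

**Our contributions.** First, we locate the exact boundary of the curse of many agents in terms of interaction strength (Theorem 4.3). It is the Denjoy–Carleman condition for quasi-analyticity. For analytic interactions, accuracy $\epsilon$ costs $N^{\Theta(\log(1/\epsilon))}$ samples.

Second, we prove that a single local algorithm is optimal under all convex structural assumptions (Theorem 5.3). The proof turns any game on which the algorithm fails into a lower bound against every learner that tolerates slight misspecification.

Third, we determine the possible sample exponents above two. They are integers, and each integer occurs (Corollaries 5.5 and 5.6). For full-dimensional assumptions given by linear inequalities on $r$ agents at a time, either $N^{r+\eta}$ samples suffice or exponentially many are necessary (Corollary 5.7).

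Our results concern the dependence on $N$. The constants that depend on the other parameters are very large, and we do not estimate them.

**Organization.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the algorithm and the threshold for global optimality. Section 5 establishes universal optimality, and Section 6 concludes. The appendices contain the proofs.

## 2 Related Work

**Global optimality in MARL.** Ding et al. (2025) reduce the conditioning used by Zhao et al. (2023) when a sparse coordination graph is known. W. Chen et al. (2026) obtain approximation guarantees for submodular rewards. Graphon and non-exchangeable mean-field methods treat heterogeneous agents through a specified interaction model (Anand et al., 2026; Mekkaoui and Pham, 2026). In our setting, differences between agents must be discovered from a common noisy outcome. Full parameter sharing can be very suboptimal (Kuba et al., 2022). Christianos et al. (2021) learn empirically which agents should share parameters.

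**Dense optimization.** Explicitly given dense polynomials admit approximation schemes (Arora et al., 1999; Frieze and Kannan, 1999). Bender and Krauthgamer (2026) give the optimal vertex-sampling bound for Max-Cut. We borrow the energy-increment argument from this literature. Our games are accessed by sampling and need not be close to low-degree polynomials.

**Nonlinear bandits.** Sample complexities of order $N^k$ are known for ridge functions and low-rank polynomials (Huang et al., 2021; Rajaraman et al., 2024). They parallel information and leap exponents in supervised learning (Ben Arous et al., 2021; Abbe et al., 2023). Smoothness is also known to govern the tractability of ridge-function recovery (Mayer et al., 2015). We assume no low-dimensional representation. Like Huang et al., we use a noisy power method (Hardt and Price, 2014).

**Generic optimality.** Our lower bounds use the symmetrization and flattening ideas behind the symmetry gap of Vondrák (2013). S. Chen (2026) gives a recent tight oracle bound for a related class. Raghavendra (2008) proved that one algorithm is optimal for all constraint satisfaction problems, assuming the Unique Games Conjecture. Our theorem is an unconditional analogue for samples. For convex model classes, Lattimore and György (2021) and Foster et al. (2022) give general algorithms and complexity measures. Their algorithms use the class explicitly and maintain weights on all $|\mathcal A|^N$ decisions, and their general bounds do not determine the exponent of $N$.

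## 3 Preliminaries

### 3.1 Setup and Notations

**Setup.** There are $N$ agents, a finite state space $\mathcal S$, a finite individual action set $\mathcal A$, a discount $\gamma<1$ and a fixed initial distribution. An *outcome* is a reward bit together with a next state, that is, an element of $\Omega=\{0,1\}\times\mathcal S$. A *game* is a map
$$M:\mathcal A^N\to\Delta(\Omega)^{\mathcal S},$$
where $M(\mathbf a)_{s,o}$ is the probability of outcome $o$ after joint action $\mathbf a$ in state $s$.

Policies are stationary and may correlate the agents arbitrarily. The value of $\pi$ is $J_M(\pi)=(1-\gamma)\mathbb E\sum_t\gamma^tR_t\in[0,1]$, and $J_M^*$ is the optimal value.

A *sample* returns an outcome for a chosen pair $(s,\mathbf a)$. An *exact query* returns $M(\mathbf a)$ itself. A *learner* is any adaptive randomized procedure that outputs a policy, with no limit on its computation.

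**Notations.** Constants $c,C$ and asymptotic notation may depend on all fixed parameters, but never on $N$. Statements about our algorithm hold for all sufficiently large $N$.

For $x\in\mathbb R^{\mathcal S\times\Omega}$, put $|x|=\max_s\sum_o|x_{s,o}|$. The standard simulation lemma gives
$$|J_M(\pi)-J_{M_0}(\pi)|\le\frac{1}{1-\gamma}\,\mathbb E\,|M(\mathbf a)-M_0(\mathbf a)|,\tag{1}$$
where $\mathbf a$ follows the discounted occupancy of $\pi$ in $M_0$. In particular, two Markov reward processes whose outcome laws are within $x$ in $\ell_1$ at every state have values within $x/(1-\gamma)$.

### 3.2 Interaction Norms

For a function $g$ on $\mathcal A^N$, a *difference in agent $i$* is
$$\Delta_i g=g(a,\mathbf a^{-i})-g(a',\mathbf a^{-i})$$
for some actions $a,a'$.

**Definition 3.1.** Let $\|g\|_0=\max|g|$ and
$$\|g\|_j=N^j\max|\Delta_{i_1}\cdots\Delta_{i_j}g|,\qquad \|g\|_{\le m}=\max_{0\le j\le m}\|g\|_j .$$
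The maximum defining $\|g\|_j$ ranges over distinct agents and all actions, and is zero for $j>N$. A *profile* is a positive sequence $L=(L_j)$ with $L_0=1$. A game is *$L$-smooth* if $\|M\|_j\le L_j$ for all $j\ge1$.

This is the usual mean-field scaling, with no symmetry imposed. For example, take
$$M(\mathbf a)=\frac1N\sum_i\psi_i\Big(a^i,\ \frac1N\sum_{i'\ne i}w_{ii'}(a^{i'})\Big)$$
with arbitrary functions $w_{ii'}:\mathcal A\to[0,1]$. If the $j$-th derivatives of the $\psi_i$ are bounded by $C^jj!$, the game is smooth with $L_j=(C+2)^jj!$.

A *mixed action* is a point $y\in\Delta(\mathcal A)^N$, played independently by the agents. Let $F(y)=\mathbb E_{\mathbf a\sim y}M(\mathbf a)$. A *tangent vector* $u=(u_i)$ has $\sum_a u_i(a)=0$ for each $i$, and we write $\|u\|_{\rm TV}=\frac1{2N}\sum_{i,a}|u_i(a)|$. Each $u_i$ is a nonnegative combination of vectors $e_a-e_{a'}$ with total weight $\frac12\sum_a|u_i(a)|$. Since $F$ is multilinear,
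$$\big|D^jF(y)[u^1,\dots,u^j]\big|\le\|M\|_j\prod_{l=1}^j\|u^l\|_{\rm TV}.\tag{2}$$
The same inequality holds for any function in place of $M$.

## 4 Multi-Agent Gradient Splitting

The algorithm starts with all agents sharing one policy. It separates agents when their local gradients tell them apart. We first describe the point at which further separation stops being informative.

**Parametrization.** A *grouping* $\mathcal T$ is a partition of the agents. A mixed action is *shared* if it is constant on each group. Let $J_M(\mathcal T)$ be the best value of a policy that plays a shared mixed action in every state. Refining $\mathcal T$ cannot decrease this value.

For the analysis, fix a deterministic optimal policy $\pi_*$. The *label* of agent $i$ is its part of that policy,
$$\ell_i=(\pi_*^i(s))_{s\in\mathcal S}\in\mathcal B:=\mathcal A^{\mathcal S}.$$
The algorithm does not know the labels.

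**Definition 4.1.** A tangent vector $\zeta$ is *hidden* for $\mathcal T$ if:

- $\zeta_i$ depends only on the group and label of $i$;
- the $\zeta_i$ sum to zero over each group;
- $\sum_a|\zeta_i(a)|\le2$ for every $i$.

The grouping is *$(k,\xi)$-flat* if $|D^jF(y)[\zeta,\dots,\zeta]|\le\xi$ for all shared $y$, all hidden $\zeta$ and all $1\le j\le k$.

Hidden directions separate agents that share a group but ought to behave differently. Flatness says that the first $k$ derivatives barely register these directions.

### 4.1 Group Refinement and Policy Improvement

**Local gradients.** Fix a reference action $a_0$ and a pair $(s,o)$. The rescaled local gradient of agent $i$ is
$$g_i^a(y)=N\big(F(e_a,y_{-i})-F(e_{a_0},y_{-i})\big)_{s,o}.$$
Draw $\mathbf a\sim y$ and take one sample at $(s,\mathbf a)$. The ordinary score-function estimate
$$\hat g_i^a=N\,\mathbf 1\{\text{outcome}=o\}\left(\frac{\mathbf 1\{a^i=a\}}{y_i(a)}-\frac{\mathbf 1\{a^i=a_0\}}{y_i(a_0)}\right)\tag{3}$$
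is unbiased. It uses only the agent's own action and the common outcome.

**Group refinement.** The subroutine Probe (Appendix A) measures how local gradients change when the team perturbs its policy in $j-1$ directions. It amplifies this signal by a bounded number of power iterations and returns one number $w_i$ to each agent.

**Policy improvement.** Once the groups are fixed, choosing shared actions from a finite grid is a Markov decision process whose size does not depend on $N$. We solve it directly.

**Algorithm 1 (Gradient Splitting).**

*Input:* order $k\ge2$, slack $\eta\in(0,1)$, a finite set $Y\subset\Delta(\mathcal A)$ of full-support distributions, and integers $H,T,K$.

1. Start with an empty menu. Run $K$ independent trials of steps 2–4.
2. Let $\mathcal T$ consist of a single group.
3. Repeat $T$ times:
   - Draw uniformly a shared $y$ with values in $Y$, a pair $(s,o)$, an order $j\in\{1,\dots,k\}$, and actions $a_1,\dots,a_j$.
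   - Compute $w=\mathrm{Probe}(y,s,o,a_1,\dots,a_j)$.
   - Each agent clips $w_i$ to $[-H,H]$ and rounds it toward zero to a multiple $\bar w_i$ of $1/H$.
   - Split every group according to $\bar w_i$.
4. Add to the menu all shared mixed actions with values in $Y$.
5. Estimate and solve the MDP whose actions are the menu entries. Return its optimal policy.

### 4.2 Theoretical Analysis

**Proposition 4.2.** *Fix $k\ge2$, a profile $L$ and $\xi,\eta,\epsilon\in(0,1)$. There are $Y,H,T,K$ such that Algorithm 1 uses $O(N^{k+\eta})$ samples and $O(N^{k+1+\eta})$ time, and in every $L$-smooth game*
$$\mathbb E\,J_M(\hat\pi)\ \ge\ \min\{J_M(\mathcal T):\mathcal T\text{ is }(k,\xi)\text{-flat}\}-\epsilon .$$

Whether flat groupings are near-optimal depends on the growth of $L$. Call $L$ *log-convex* if $L_j/L_{j-1}$ is nondecreasing. Call a learner *$\epsilon$-optimal* if $\mathbb E\,J_M(\hat\pi)\ge J_M^*-\epsilon$.

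**Theorem 4.3 (Threshold for global optimality).** *Let $L$ be log-convex.*

*(a) Suppose $\sum_jL_{j-1}/L_j=\infty$. For every $\epsilon>0$, Algorithm 1 with suitable parameters is $\epsilon$-optimal on all $L$-smooth games, with samples and time polynomial in $N$.*

*(b) Suppose $\sum_jL_{j-1}/L_j<\infty$. There is $\epsilon>0$ such that, for large $N$, every learner that is $\epsilon$-optimal on all $L$-smooth games needs more than $e^{N/9}$ exact queries.*

*(c) Suppose $L_j=C^jj!$. For each sufficiently small fixed $\epsilon$, the sample complexity as $N\to\infty$ is $N^{\Theta(\log(1/\epsilon))}$.*

*The lower bounds hold already with one state and two actions.*

For instance, if $L_j/L_{j-1}=j\log^p(j+1)$, the cost is polynomial for $0\le p\le1$ and exponential for $p>1$.

The constants in part (a) depend on $|\mathcal S|$. Planning at decision time removes this dependence.

**Corollary 4.4.** *Under the hypothesis of Theorem 4.3(a), an $\epsilon$-optimal policy can be executed with $\mathrm{poly}(N)$ samples and time per decision. The polynomial does not depend on $\mathcal S$.*

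### 4.3 Comparison with Sequential PPO

Zhao et al. (2023) reduce global optimization to the estimation of critics that depend on all preceding actions. Theorem 4.3 accounts for estimation as well. Part (a) requires no critic and produces a product policy, so agents need not observe one another's actions during execution.

Part (b) applies to every implementation of sequential PPO. Beyond the threshold, no game-independent choice of features or critic architecture makes it sample-efficient on all $L$-smooth games. Additional structure can still help there, as we discuss next.

## 5 Optimality under Arbitrary Convex Structure

**Definition 5.1.** A *structure* is a sequence $\mathcal C=(\mathcal C_N)$ of convex sets of $N$-agent games with the following property. If $M\in\mathcal C_N$ and $\phi:[N]\to[N']$ is injective, then
$$\mathbf a\mapsto M(a^{\phi(1)},\dots,a^{\phi(N)})$$
belongs to $\mathcal C_{N'}$.

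A structure is thus closed under mixing games, relabeling agents and adding idle agents. Examples include additive, monotone, submodular and supermodular rewards, transitions that preserve a stochastic order, and interactions of bounded degree. Intersections of structures are structures.

Let $\mathcal C_N[m,\delta,L]$ be the set of $L$-smooth games $M$ with $\|M-\bar M\|_{\le m}\le\delta$ for some $\bar M\in\mathcal C_N$.

**Definition 5.2.** Let $\alpha\in[0,1]$ and $\beta\ge0$. A learner *guarantees $(\alpha,\beta)$* on a set of games if $\mathbb E\,J_M(\hat\pi)\ge\alpha J_M^*-\beta$ on each of them. The guarantee is *$(m,\delta)$-attainable* if, for every profile $L'$ and all large $N$, some learner provides it on $\mathcal C_N[m,\delta,L']$.

This learner may be designed for $\mathcal C$ and $L'$. It need only tolerate perturbations whose interactions of orders $0,\dots,m$ are all small. The case $\alpha=1$ concerns global optimality, and $\alpha<1$ covers approximation ratios.

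**Theorem 5.3 (Universal optimality).** *Fix integers $k\ge2$ and $m\ge0$, a profile $L$, and $\delta,\eta,\epsilon\in(0,1)$. Algorithm 1 has a parameter setting, using $O(N^{k+\eta})$ samples and polynomial time, with the following property.*

*Let $\mathcal C$ be any structure, and suppose that $(\alpha,\beta)$ is $(m,\delta)$-attainable in one of these ways:*

*(i) with $o(N^{k+1})$ samples;*

*(ii) with $e^{o(N)}$ exact queries, where $m\le k$.*

*Then Algorithm 1 guarantees $(\alpha,\beta+\epsilon)$ on $\mathcal C_N[m,\delta/2,L]$.*

The parameters do not depend on $\mathcal C$, $\alpha$ or $\beta$. The main step is a converse to Proposition 4.2: a flat grouping in one game produces games that are hard for all learners.

**Proposition 5.4.** *For all $k,m,\delta,\epsilon,L$ there is $\xi>0$ with the following property. Let $\mathcal C$ be a structure, let $M\in\mathcal C_N[m,\delta/2,L]$, and let $\mathcal T$ be $(k,\xi)$-flat for $M$. Then there is a profile $L'$ such that, for infinitely many $N'$, there are a game $M_0$ and a random game $M'\in\mathcal C_{N'}[m,\delta,L']$ with*
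$$J^*_{M'}\ge J_M^*-\epsilon,\qquad J^*_{M_0}\le J_M(\mathcal T)+\epsilon,$$
$$\max_{\mathbf a}\mathbb E\,|M'(\mathbf a)-M_0(\mathbf a)|^2\le C(N')^{-(k+1)}.$$
*All outcome probabilities of $M'$ are at least $c$. If $m\le k$, one can also ensure $\Pr[M'(\mathbf a)\ne M_0(\mathbf a)]\le Ce^{-cN'}$ for every $\mathbf a$. Here $c,C>0$ may depend on $M$ but not on $N'$.*

To describe the resulting rates, define the limiting robust loss at sample exponent $x$:
$$\mathcal L_{\mathcal C}(x)=\inf_{m,\delta}\ \sup_L\ \limsup_{N\to\infty}\ \inf_{\substack{\text{learners using}\\ \le N^x\text{ samples}}}\ \sup_{M\in\mathcal C_N[m,\delta,L]}\big(J_M^*-\mathbb E\,J_M(\hat\pi)\big).$$
An empty supremum is zero.

**Corollary 5.5 (Integer exponents).** *For every structure and every integer $k\ge2$, the function $\mathcal L_{\mathcal C}$ is constant on $(k,k+1)$.*

A game has *degree $r$* if $M$ is a sum of functions that each depend on at most $r$ agents.

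**Corollary 5.6 (Every integer occurs).** *Let $\mathcal C$ be the games of degree $r\ge2$. For all $L,\epsilon,\eta$, Algorithm 1 is $\epsilon$-optimal on the $L$-smooth members of $\mathcal C$ with $O(N^{r+\eta})$ samples. Moreover, $\mathcal L_{\mathcal C}(x)=0$ for $x>r$ and $\mathcal L_{\mathcal C}(x)>0$ for $x<r$.*

For comparison, a one-state game of degree $r$ is a linear bandit with dimension $O(N^r)$ and $|\mathcal A|^N$ arms. Standard elimination uses $O(N^{r+1})$ samples and enumerates the arms.

For many structures, tolerance to perturbations is automatic. Identify a one-state game with its mean reward $f:\mathcal A^N\to[0,1]$. Let $\mathcal K\subset\mathbb R^{\mathcal A^r}$, with $r\ge2$, be a convex cone that has nonempty interior and contains all constants. Assume that $\mathcal K$ is closed under permuting arguments and under replacing an argument by a fixed action. For $N\ge r$, let $\mathcal C_N^{\mathcal K}$ contain the games whose restriction to any $r$ agents, with all other actions fixed, lies in $\mathcal K$.

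**Corollary 5.7 (Polynomial or exponential).** *Suppose that, for every profile $L'$, some learner guarantees $(\alpha,\beta)$ on the $L'$-smooth members of $\mathcal C^{\mathcal K}_N$ with $e^{o(N)}$ exact queries. Then, for all $L,\epsilon,\eta$, Algorithm 1 guarantees $(\alpha,\beta+\epsilon)$ on the $L$-smooth members with $O(N^{r+\eta})$ samples.*

For example, consider smooth games with two actions. With $O(N^{2+\eta})$ samples, the algorithm inherits global optimality for supermodular rewards (Grötschel et al., 1981) and the ratio $1/2$ for submodular rewards (Buchbinder et al., 2015). It does not need to know which case it faces.

**Remark 5.8.** Smoothness cannot be dropped from the polynomial-time conclusion of Theorem 5.3 unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The fraction of edges cut in an arbitrary graph is a game of degree two, and approximating its maximum to arbitrary constant accuracy is NP-hard (Håstad, 2001).

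## 6 Conclusion

In weakly interacting cooperative games, local gradients reveal how to group the agents as well as any robust learner can, at the same sample exponent up to an arbitrarily small slack. Without further structure, polynomial-time global optimization is possible exactly for quasi-analytic interaction profiles. It remains open to obtain practical constants, to remove the factor $N^\eta$, and to replace the simulator by online exploration.

## References

- E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.
- E. Anand, R. Hoffmann, S. Liaw, A. Wierman. Graphon mean-field subsampling for cooperative heterogeneous multi-agent reinforcement learning. arXiv:2602.16196, 2026.
- S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. JCSS, 1999.
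- G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
- I. Bender, R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.
- N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. SIAM J. Comput., 2015.
- S. Chen. A tight oracle threshold for $k$-submodular maximization. arXiv:2610.26677, 2026.
- W. Chen, C. Qian, S. Xing, Y. Zhou, V. Crawford. Multi-agent reinforcement learning with submodular reward. arXiv:2603.06810, 2026.
- F. Christianos, G. Papoudakis, A. Rahman, S. Albrecht. Scaling multi-agent reinforcement learning with selective parameter sharing. ICML, 2021.
- D. Ding, C.-Y. Wei, K. Zhang, M. Jovanović. Independent policy gradient for large-scale Markov potential games. ICML, 2022.
- J. Ding, J. Tang, G. Jing. Action dependency graphs for globally optimal coordinated reinforcement learning. arXiv:2506.00797, 2025.
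- D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
- A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.
- M. Grötschel, L. Lovász, A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. Combinatorica, 1981.
- M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NeurIPS, 2014.
- J. Håstad. Some optimal inapproximability results. JACM, 2001.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.
- B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.
- M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.
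- J. Kuba et al. Trust region policy optimisation in multi-agent reinforcement learning. ICLR, 2022.
- T. Lattimore, A. György. Mirror descent and the information ratio. COLT, 2021.
- S. Leonardos, W. Overman, I. Panageas, G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. ICLR, 2022.
- S. Mayer, T. Ullrich, J. Vybíral. Entropy and sampling numbers of classes of ridge functions. Constructive Approximation, 2015.
- S. Mekkaoui, H. Pham. Non-exchangeable mean field Markov decision processes with common noise. arXiv:2603.00009, 2026.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC, 2008.
- N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. Annals of Statistics, 2024.
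- J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.
- Y. Zhao, Z. Yang, Z. Wang, J. Lee. Local optimization achieves global optimality in multi-agent reinforcement learning. arXiv:2305.04819, 2023.

## A Sub-problem Solver for Section 4

For $v,w\in\mathbb R^N$, write $\langle v,w\rangle=\frac1N\sum_iv_iw_i$ and $\|v\|^2=\langle v,v\rangle$. A kernel $G\in\mathbb R^{N\times N}$ acts by $(Gv)_i=\frac1N\sum_{i'}G_{ii'}v_{i'}$. Its Hilbert–Schmidt norm satisfies $\|G\|_{\rm HS}^2=N^{-2}\sum G_{ii'}^2$. Products of kernels denote composition of these operators.

Fix the input of Probe. Let $h_l=e_{a_l}-e_{a_0}$, and let $v\otimes h$ be the tangent vector $(v_ih)_i$. Define the tensor $W$ by
$$D^jF(y)[v^1\otimes h_1,\dots,v^j\otimes h_j]_{s,o}=N^{-j}\sum_{i_1,\dots,i_j}W_{i_1\dots i_j}v^1_{i_1}\cdots v^j_{i_j}.\tag{4}$$
By (2), its entries are bounded by $L_j$. For $j=1$ it equals $g^{a_1}(y)$.

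For $j\ge2$ and sign vectors $u^3,\dots,u^j$, put
$$G_{ii'}=N^{-(j-2)/2}\sum_{i_3,\dots,i_j}W_{ii'i_3\dots i_j}u^3_{i_3}\cdots u^j_{i_j}.$$
Then
$$Gv=N^{j/2-1}\,\partial_{\theta_2}\cdots\partial_{\theta_j}\,g^{a_1}\Big(y+\theta_2\,v\otimes h_2+\sum_{l\ge3}\theta_l\,u^l\otimes h_l\Big)\Big|_{\theta=0}.\tag{5}$$
Exchanging $a_1$ and $a_2$ gives the formula for $G^\top v$.

Set
$$n=\lceil N^{k+\eta}\rceil,\qquad\tau=N^{-\eta/(4k)},\qquad d=\lceil k+2k^2/\eta\rceil,\qquad p=\lceil2/\eta\rceil.$$
Choose weights $c_0,\dots,c_d$ with $\sum_tc_t\varphi(t)=\varphi'(0)$ for all polynomials $\varphi$ of degree at most $d$.

When $\|v\|_\infty=1$, estimate (5) as follows. Replace each derivative by the finite difference $\tau^{-1}\sum_tc_t\varphi(t\tau)$, and each gradient by the average of $n$ fresh copies of (3). For other nonzero $v$, normalize first and rescale afterwards. For $v=0$, return zero. Since $\tau\to0$, all mixed actions used have entries bounded away from zero.

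**Algorithm 2 (Probe).**

1. If $j=1$, return the $n$-sample estimate of $g^{a_1}(y)$.
2. Otherwise draw independent uniform sign vectors $v_0,u^3,\dots,u^j$.
3. For $l=1,\dots,2p$, let $v_l$ be the estimate of $G_lv_{l-1}$, where $G_l=G^\top$ for odd $l$ and $G_l=G$ for even $l$.
4. Return $w=\sqrt N\,v_{2p}$.

**Lemma A.1.** *Let $\sigma=N^{-\eta/4}$. Conditionally on $v$ and the signs, the estimate of $Gv$ equals*
$$Gv+\|v\|_\infty(\nu+\varrho).$$
*Here $\|\varrho\|_\infty\le C/N$, the vector $\nu$ is centered, and $\sum_ix_i\nu_i$ is sub-Gaussian with parameter $C\sigma(\sum_ix_i^2)^{1/2}$ for every fixed $x$. The same holds for $G^\top$.*

*Proof.* Assume $\|v\|_\infty=1$. By (2), the derivatives of order $d+1$ in $\theta$ of each coordinate of $g^{a_1}$ in (5) are bounded by a constant. The finite-difference formula is exact on the Taylor polynomial of degree $d$. The bias is therefore at most $CN^{j/2-1}\tau^{d+2-j}\le C/N$.

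For one sample, $|\sum_ix_i\hat g_i|$ is at most $N|\sum_ix_iZ_i|$, where the scores $Z_i$ in (3) are independent, centered and bounded. So $\sum_ix_i\hat g_i$ has sub-Gaussian norm at most $CN(\sum_ix_i^2)^{1/2}$. After centering, averaging and taking finite differences, the factor $CN$ becomes
$$CN^{j/2}\tau^{-(j-1)}n^{-1/2}\le C\sigma.\qquad\square$$

**Lemma A.2.** *For every $\xi_1>0$ there is $c\in(0,1)$ with the following property. Suppose that (4) has absolute value at least $\xi_1$ at some $z^1,\dots,z^j\in[-1,1]^N$. Then, with probability at least $c$,*
$$\|w\|\le1/c\qquad\text{and}\qquad|\langle w,z^1\rangle|\ge c.$$

*Proof.* For $j=1$, the estimation error is $O(N\sqrt{\log N/n})=o(1)$ in every coordinate with probability $1-o(1)$. The claim follows. Now let $j\ge2$.

We use two consequences of hypercontractivity (O'Donnell, 2014, Chapter 9). A polynomial $X$ of degree at most $k$ in independent uniform signs satisfies $\mathbb EX^4\le9^k(\mathbb EX^2)^2$. It also satisfies $\Pr[|X|>t(\mathbb EX^2)^{1/2}]\le Ce^{-ct^{2/k}}$.

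*Step 1: the noise is negligible.* Write $\lesssim$ for inequality up to a power of $\log N$, and let $v_l^\circ=G_l\cdots G_1v_0$. Every entry of $G$ has second moment at most $L_j^2$. With probability $1-o(1)$, all entries of $G$ are thus $\lesssim1$. The same then holds for all products of at most $2p$ factors $G$ or $G^\top$.

Condition on such a $G$, and let $\nu_t,\varrho_t$ be the errors in iteration $t$. Sub-Gaussian tails and a union bound give, with probability $1-o(1)$,
$$\|v_l^\circ\|_\infty\lesssim N^{-1/2}\quad(l\ge1),\qquad\|\nu_t\|_\infty\lesssim\sigma,$$
$$\|G_l\cdots G_{t+1}\nu_t\|_\infty\lesssim\sigma N^{-1/2}\quad(l>t).$$
Unrolling the iteration gives
$$v_l-v_l^\circ=\sum_{t\le l}\|v_{t-1}\|_\infty\,G_l\cdots G_{t+1}(\nu_t+\varrho_t).$$
Since $1/N\le\sigma N^{-1/2}$, induction on $l$ yields
$$\|v_l\|_\infty\lesssim N^{-1/2}+\sigma^l,\qquad\|v_l-v_l^\circ\|_\infty\lesssim\sigma N^{-1/2}+\sigma^l.$$
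Now $\sigma^{2p}\le1/N$. Hence $\|w-w^\circ\|_\infty=o(1)$, where $w^\circ=\sqrt N\,\Gamma v_0$ and $\Gamma=(GG^\top)^p$.

*Step 2: the noiseless output correlates with $z^1$.* Let $X=\langle z^1,Gz^2\rangle$. Its second moment is the average, over $i_3,\dots,i_j$, of
$$\Big(N^{-2}\sum_{i,i'}W_{ii'i_3\dots i_j}z_i^1z_{i'}^2\Big)^2.$$
By Cauchy–Schwarz, this is at least $\xi_1^2$. The Paley–Zygmund inequality gives $X^2\ge\xi_1^2/2$ with probability at least $9^{-k}/4$. Also $\mathbb E\|G\|_{\rm HS}^2\le L_j^2$. With probability at least $9^{-k}/8$, we therefore have both $X^2\ge\xi_1^2/2$ and $\|G\|_{\rm HS}\le C$.

Fix such a $G$. We have $\langle z^1,GG^\top z^1\rangle\ge X^2$ and $\|z^1\|\le1$. Jensen's inequality for the spectral measure of $GG^\top$ gives
$$\|\Gamma z^1\|\ge\langle z^1,\Gamma z^1\rangle\ge X^{2p}.$$
Over the choice of $v_0$, the variable $\langle w^\circ,z^1\rangle$ is a linear form in signs with variance $\|\Gamma z^1\|^2$. Moreover,
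$$\mathbb E\|w^\circ\|^2=\|\Gamma\|_{\rm HS}^2\le C^{4p}.$$
By Paley–Zygmund and Markov, with constant probability $|\langle w^\circ,z^1\rangle|$ is bounded below and $\|w^\circ\|$ is bounded above by positive constants. Step 1 transfers both bounds to $w$. $\square$

## B Proofs for Section 4

**Proof of Proposition 4.2.** Choose $Y$ so that every distribution is within total variation distance $\lambda$ of a member. Take $\lambda$ small enough that $L_{j+1}\lambda\le\xi/2$ for $1\le j\le k$ and $L_1\lambda/(1-\gamma)\le\epsilon/3$. Let $c$ be the constant of Lemma A.2 for
$$\xi_1=\frac{\xi}{2|\Omega||\mathcal A|^k},$$
and take $H\ge4/c^3$.

Let $\Pi$ denote averaging within the groups of $\mathcal T$, and let $\mathbf 1_b$ indicate the agents with label $b$. Define the energy
$$\mathcal E(\mathcal T)=\sum_{b\in\mathcal B}\|\Pi\mathbf 1_b\|^2\in[0,1].$$

Suppose $\mathcal T$ is not flat, as witnessed by $j,y,\zeta$. By (2), rounding $y$ to the grid leaves a derivative of norm at least $\xi/2$. Expand
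$$\zeta_i=\sum_{a\ne a_0}\zeta_i(a)(e_a-e_{a_0}).$$
For some $s,o,a_1,\dots,a_j$, the hypothesis of Lemma A.2 then holds with $z_i^l=\zeta_i(a_l)$.

Suppose the algorithm draws this input and the probe succeeds. Clipping and rounding change $w$ by at most $(1+\|w\|^2)/H\le c/2$ in average absolute value. Thus $|\langle\bar w,z^1\rangle|\ge c/2$ and $\|\bar w\|\le1/c$. The vector $\bar w$ is constant on the groups of the refinement $\mathcal T'$. Its averaging operator $\Pi'$ therefore satisfies
$$\|\Pi'z^1\|\ge c^2/2.$$

Write $z^1=\sum_bx_b\mathbf 1_b$, where each $x_b\in[-1,1]^N$ is constant on the old groups. Since $\Pi z^1=0$,
$$\Pi'z^1=\sum_bx_b\,(\Pi'-\Pi)\mathbf 1_b.$$
Cauchy–Schwarz and Pythagoras give
$$\mathcal E(\mathcal T')-\mathcal E(\mathcal T)=\sum_b\|(\Pi'-\Pi)\mathbf 1_b\|^2\ge\frac{c^4}{4|\mathcal B|}.\tag{6}$$

Take $T>4|\mathcal B|/c^4$. There are never more than $(2H^2+1)^T$ groups, so the number of possible probe inputs is bounded. Call a round *good* if its starting grouping is flat or (6) holds. Conditionally on the past, each round is good with probability at least a constant $p_0>0$. If all $T$ rounds are good, one of their groupings is flat, because the energy cannot exceed one.

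Choose $K$ with $(1-p_0^T)^K\le\epsilon/3$. Except with probability $\epsilon/3$, some trial ends in a refinement of a flat grouping. Restricting shared actions to the grid costs at most $\epsilon/3$ by (1) and (2). The menu has bounded size. By (1), a bounded number of samples suffices to solve its MDP with expected error $\epsilon/3$.

There are boundedly many probes. Each uses $O(N^{k+\eta})$ samples and $O(N)$ operations per sample. $\square$

All our lower bounds use the following standard change of measure.

**Lemma B.1.** *Let $M_0$ be a game and $M'$ a random game. Run a learner on $M'$.*

*(i) Suppose all outcome probabilities of $M'$ are at least $c$, and $\mathbb E|M'(\mathbf a)-M_0(\mathbf a)|^2\le\upsilon$ for every $\mathbf a$. With $n$ samples,*
$$\mathbb E\,J_{M'}(\hat\pi)\le J^*_{M_0}+\sqrt{n\upsilon/c}+\frac{\sqrt\upsilon}{1-\gamma}.$$

*(ii) Suppose $\Pr[M'(\mathbf a)\ne M_0(\mathbf a)]\le\upsilon$ for every $\mathbf a$. With $n$ exact queries,*
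$$\mathbb E\,J_{M'}(\hat\pi)\le J^*_{M_0}+n\upsilon+\frac{2\upsilon}{1-\gamma}.$$

*Proof.* When the learner runs on $M_0$, its queries and output are independent of $M'$.

In case (i), the chain rule and $\mathrm{KL}\le\chi^2$ bound the expected divergence $\mathrm{KL}(\mathbb P_{M_0}\|\mathbb P_{M'})$ between transcripts by $n\upsilon/c$. Pinsker's inequality bounds the expected total variation distance by $\sqrt{n\upsilon/c}$. In case (ii), couple the two runs. They differ with probability at most $n\upsilon$.

At these costs, we may replace the output by that of the run on $M_0$. Apply (1) to this output and average over $M'$. $\square$

**Proof of Theorem 4.3.** We use two classical facts (Hörmander, 1990, Section 1.3).

- *Denjoy–Carleman theorem.* Suppose $L$ is log-convex and $\sum_jL_{j-1}/L_j=\infty$. If a smooth $\varphi$ on $[0,1]$ satisfies $|\varphi^{(j)}|\le L_j$ for $j\ge1$ and vanishes at zero together with all its derivatives, then $\varphi=0$.
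- *Bump functions.* Let $x_0\ge x_1\ge\cdots>0$ be summable. There is a smooth $u\ge0$ with integral one and support in $[0,\sum_jx_j]$ such that $|u^{(j)}|\le2^j/(x_0\cdots x_j)$ for all $j\ge0$.

*(a)* Let $\mu(k,\xi)$ be the supremum of $|\varphi(1)|$ over smooth functions on $[0,1]$ with
$$\varphi(0)=0,\qquad|\varphi^{(j)}|\le L_j\quad(j\ge1),\qquad|\varphi^{(j)}(0)|\le\xi\quad(1\le j\le k).$$
By Arzelà–Ascoli, any sequence of such functions has a subsequence that converges together with all derivatives. The Denjoy–Carleman theorem therefore gives $\mu(k,1/k)\to0$. The same compactness gives $\mu(k,\xi)\to\mu(k,0)$ as $\xi\to0$.

Let $\mathcal T$ be $(k,\xi)$-flat and fix $s$. View $\pi_*(s)$ as a mixed action, and let $y$ be its average within groups. Then $\zeta=\pi_*(s)-y$ is hidden. By (2), each function
$$\varphi(\lambda)=\big(F(y+\lambda\zeta)-F(y)\big)_{s,o}$$
is admissible in the definition of $\mu$. Playing this $y$ at each state gives
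$$J_M(\mathcal T)\ge J_M^*-\frac{|\Omega|\,\mu(k,\xi)}{1-\gamma}.\tag{7}$$
Choose $k,\xi$ to make the last term at most $\epsilon/2$, and apply Proposition 4.2.

*(b)* Put $x_0=\lambda$ and $x_j=\min\{\lambda,2L_{j-1}/L_j\}$. For small $\lambda$, their sum is at most $1/4$. Only finitely many terms are truncated, so the bump function satisfies $|u^{(j)}|\le CL_j$ for all $j\ge0$. Let $\psi(x)=u(x-3/4)/(2C)$.

Take one state and $\mathcal A=\{\pm1\}$, and draw $\mathbf b$ uniformly from $\mathcal A^N$. Let the mean reward of $M'$ be $\psi$ evaluated at the fraction of agents with $a^i=b^i$. This game is $L$-smooth, and its optimal value tends to $\max\psi>0$.

Let $M_0$ have reward zero. For each fixed $\mathbf a$, Hoeffding's inequality gives $\Pr[M'(\mathbf a)\ne M_0(\mathbf a)]\le e^{-N/8}$. By Lemma B.1(ii), a learner with $e^{N/9}$ queries obtains value $o(1)$.

*(c)* A function admissible for $\mu(k,0)$ extends holomorphically to the $1/(2C)$-neighborhood of $[0,1]$ and is bounded there by $C+1$. Let $\chi$ map this neighborhood conformally onto the unit disc, with $\chi(0)=0$. The Schwarz lemma gives
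$$\mu(k,0)\le(C+1)\,|\chi(1)|^{k+1}.$$
Thus $k=O(\log(1/\epsilon))$ and a sufficiently small $\xi$ suffice in (7).

For the lower bound, take $\mathbf b$ as in (b) and mean reward
$$f(\mathbf a)=\tfrac12+\theta_r\langle\mathbf a,\mathbf b\rangle^r,\qquad\theta_r=\tfrac14\big(\min\{1,C\}/4\big)^r.\tag{8}$$
For $1\le j\le r$, its interaction norm is at most $2\theta_r2^jr!/(r-j)!\le C^jj!$. For $j>r$ it is zero. The optimal value is $\frac12+\theta_r$.

Apply Lemma B.1(i) with constant null reward $1/2$ and $\upsilon=O(N^{-r})$. Accuracy $\theta_r/2$ requires $\Omega(N^r)$ samples. For accuracy $\epsilon$, we may take $r=\Omega(\log(1/\epsilon))$. $\square$

**Proof of Corollary 4.4.** We use recursive planning in the manner of Kearns et al. (2002). For $V:\mathcal S\to[0,1]$, let
$$Q_V(s,\mathbf a)=\mathbb E[(1-\gamma)R+\gamma V(s')\mid s,\mathbf a].$$
The one-state game with mean reward $Q_V(s,\cdot)$ is obtained by passing the outcome through a Markov kernel. It is therefore $L$-smooth. By Theorem 4.3(a), it can be solved to accuracy $\epsilon'$ with $n=\mathrm{poly}(N)$ samples, independently of $\mathcal S$.

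Set $V_0=0$. Let $\pi_h(s)$ be the law of the action obtained by solving $Q_{V_{h-1}}(s,\cdot)$ and playing the result. Put $V_h(s)=\mathbb E_{\mathbf a\sim\pi_h(s)}Q_{V_{h-1}}(s,\mathbf a)$.

A bit with mean $Q_{V_{h-1}}(s,\mathbf a)$ requires one sample and at most one bit with mean $V_{h-1}(s')$. Recursively, sampling from $\pi_h(s)$ takes at most $(2n+2)^h$ samples.

Induction gives $0\le V^*-V_h\le\epsilon'/(1-\gamma)+\gamma^h$. Also $\mathbb E_{\mathbf a\sim\pi_h(s)}Q_{V^*}(s,\mathbf a)\ge V_h(s)$. The stationary policy $\pi_h$ thus loses at most
$$\frac{\epsilon'}{(1-\gamma)^2}+\frac{\gamma^h}{1-\gamma}.$$
Choose $h$ and $\epsilon'$ to make this at most $\epsilon$. $\square$

## C Proofs for Section 5

**Proof of Proposition 5.4.** We choose a small rational $\theta>0$ first, and then a much smaller $\xi$. Both choices depend only on the fixed parameters.

*Step 1: reduce to a fixed finite set of blocks.* Let $\mathcal D$ be a finite set of rational, full-support distributions on $\mathcal B$ that approximates every distribution to within total variation distance $\theta$. Call $t\in\mathcal D$ a *type* and $v=(t,b)\in\mathcal D\times\mathcal B$ a *block*.

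For each group of $\mathcal T$, choose a type $t$ within $\theta$ of its label distribution. Choose also a rational maximal coupling of these two distributions. Assign each agent $i$ of the group a random block:

- With probability $1-\theta$, use the group's type $t$ and draw $b$ from the coupling, conditionally on $\ell_i$.
- With probability $\theta$, draw $t$ uniformly from $\mathcal D$ and then $b\sim t$.

Write $\kappa(v\mid i)$ for the resulting probabilities. They have three properties.

- The law of $t$ depends only on the agent's group.
- For a uniformly random member of any group, the law of $b$ given $t$ is exactly $t$.
- For a uniformly random agent $i$, $\Pr[b\ne\ell_i]\le2\theta$.

The block masses $\omega_v=\frac1N\sum_i\kappa(v\mid i)$ are rational and have the form $\omega_{t,b}=\omega_t\,t(b)$. They are at least some $\omega_{\min}>0$ that depends only on $\theta$ and $\mathcal B$.

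On $\mathcal Q=\Delta(\mathcal A)^{\mathcal D\times\mathcal B}$, define
$$(\kappa q)_i=\sum_v\kappa(v\mid i)\,q_v,\qquad(Pq)_{t,b}=\sum_{b'}t(b')\,q_{t,b'},\qquad\Phi(q)=F(\kappa q).$$
By the first two properties, $\kappa Pq$ is shared and $\kappa(q-Pq)$ is hidden for $\mathcal T$. The domain $\mathcal Q$ and the projection $P$ do not depend on $N$, $M$ or $\mathcal T$.

*Step 2: make flatness exact.* Let
$$E(q)=\sum_{j=1}^k\frac1{j!}D^j\Phi(Pq)[q-Pq,\dots,q-Pq].$$
Flatness gives $|E|\le2\xi$ on $\mathcal Q$. By (2), the derivatives of $E$ along $\mathcal Q$ up to order $m+1$ are bounded independently of $N$, $M$ and $\mathcal T$.

On a fixed compact convex domain, functions that are bounded in $C^{m+1}$ and tend uniformly to zero also tend to zero in $C^m$, by Arzelà–Ascoli. Hence $\|E\|_{C^m}$ is as small as we wish once $\xi$ is small, uniformly in $N$, $M$ and $\mathcal T$.

Let $U$ be the uniform outcome law in every state, and put
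$$\Psi=(1-\theta)(\Phi-E)+\theta U.$$
For each state, the entries of $E$ sum to zero. If $\xi\le\theta/(4|\Omega|)$, then $\Psi$ takes values in $\Delta(\Omega)^{\mathcal S}$, with all entries at least $\theta/(2|\Omega|)$.

Put $\zeta=q-Pq$, and let $\|\zeta\|_2$ be its Euclidean norm. In the coordinates $(Pq,\zeta)$, every monomial of $\Psi-\Psi\circ P$ has degree at least $k+1$ in $\zeta$. Thus
$$|D^j(\Psi-\Psi\circ P)(q)|\le C\|\zeta\|_2^{k+1-j}\qquad(0\le j\le k).\tag{9}$$

*Step 3: build a larger game close to the structure.* Take $N'$ such that all $\omega_vN'$ are integers, and divide $N'$ new agents into blocks of these sizes. Let $q(\mathbf a)\in\mathcal Q$ list the empirical action distributions of the blocks. For a smooth function $\Theta$ on $\mathcal Q$, write $M_\Theta(\mathbf a)=\Theta(q(\mathbf a))$. Expressing differences as integrals of derivatives gives
$$\|M_\Theta\|_j\le C_j\,\omega_{\min}^{-j}\,\|\Theta\|_{C^j}.\tag{10}$$
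In particular, $M_\Psi$ is $L'$-smooth for a profile $L'$ independent of $N'$.

For a function $g$ on $\mathcal A^N$, define
$$(\mathsf Tg)(\mathbf a)=\mathbb E_{\mathbf x\sim\kappa q(\mathbf a)}\,g(\mathbf x),$$
so that $M_\Phi=\mathsf TM$. Changing the action of one new agent in block $v$ moves $\kappa q(\mathbf a)$ by a tangent vector of size
$$\frac1N\sum_i\frac{\kappa(v\mid i)}{\omega_vN'}=\frac1{N'}.$$
By (2),
$$\|\mathsf Tg\|_j\le\|g\|_j\qquad\text{for every }j.\tag{11}$$

Choose $\bar M\in\mathcal C_N$ with $\|M-\bar M\|_{\le m}\le\delta/2$. In the game $\mathsf T\bar M$, each old agent $i$ independently draws a block from $\kappa(\cdot\mid i)$ and copies a uniformly chosen member of it. Let $M^\circ$ be the same game with members drawn without replacement. For large $N'$ this is a mixture of injective relabelings of $\bar M$, so $M^\circ\in\mathcal C_{N'}$.

Both $M^\circ$ and $\mathsf T\bar M$ are polynomials of degree at most $N$ in $q(\mathbf a)$. The coefficients of their difference tend to zero as $N'\to\infty$, because normalized falling factorials converge to powers. By (10), $\|M^\circ-\mathsf T\bar M\|_{\le m}=o(1)$.

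Finally, $\Psi-\Phi=\theta(U-\Phi)-(1-\theta)E$. By (10) and (11),
$$\|M_\Psi-M_\Phi\|_{\le m}\le\theta\max\{2,L_1,\dots,L_m\}+C\omega_{\min}^{-m}\|E\|_{C^m}.$$
This is at most $\delta/4$ if $\theta$, and then $\xi$, are small enough. Therefore
$$\|M_\Psi-M^\circ\|_{\le m}\le3\delta/4+o(1).\tag{12}$$

*Step 4: compare values.* In $M_\Psi$, let block $(t,b)$ play $b(s)$ in state $s$. By (2) and the third property of $\kappa$, its outcome law is within $2\theta L_1+2\theta+2\xi$ of that of $\pi_*$ in $M$. For small $\theta$ and $\xi$, this gives $J^*_{M_\Psi}\ge J_M^*-\epsilon/2$.

Let $M_0=M_{\Psi\circ P}$. Since $E(Pq)=0$,
$$\Psi(Pq)=(1-\theta)F(\kappa Pq)+\theta U.$$
Every joint action in $M_0$ can thus be imitated, to within $2\theta$, by a shared mixed action in $M$. For small $\theta$, we obtain $J^*_{M_0}\le J_M(\mathcal T)+\epsilon$.

*Step 5: hide the blocks.* Obtain $M'$ from $M_\Psi$ by permuting the agents uniformly within each type. By (12) and invariance under relabeling, $M'\in\mathcal C_{N'}[m,\delta,L']$ for large $N'$.

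Because $\omega_{t,b}=\omega_t\,t(b)$, the vector $Pq(\mathbf a)$ consists of the empirical action distributions of the types. So $M_0$ does not depend on the permutation. For fixed $\mathbf a$, Hoeffding's inequality for sampling without replacement gives
$$\Pr[\|\zeta\|_2>x]\le Ce^{-cN'x^2}.\tag{13}$$
Together with (9), this yields $\mathbb E|M'(\mathbf a)-M_0(\mathbf a)|^2\le C(N')^{-(k+1)}$.

*Step 6: exact hiding when $m\le k$.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to zero on $[0,1]$ and to one on $[2,\infty)$. Replace $\Psi$ by
$$\Psi_\lambda=\Psi\circ P+\chi(\|\zeta\|_2/\lambda)\,(\Psi-\Psi\circ P).$$
This function is smooth and is pointwise a convex combination of valid outcome laws. By (9) and the product rule, $\|\Psi_\lambda-\Psi\|_{C^k}=O(\lambda)$.

Since $m\le k$, a small fixed $\lambda$ adds at most $\delta/8$ to (12) and changes values by at most $\epsilon/2$. The null game is unchanged, and the difference from it does not increase. Now $M'(\mathbf a)=M_0(\mathbf a)$ whenever $\|\zeta\|_2\le\lambda$. Inequality (13) completes the proof. $\square$

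**Proof of Theorem 5.3.** Take $\xi$ from Proposition 5.4 with accuracy $\epsilon/3$. Choose the parameters of Algorithm 1 from Proposition 4.2 with this $\xi$ and accuracy $\epsilon/3$.

Let $M\in\mathcal C_N[m,\delta/2,L]$, and let $\mathcal T$ be any $(k,\xi)$-flat grouping. Run the assumed learner on the random game $M'$ of Proposition 5.4. Under either hypothesis, Lemma B.1 gives, as $N'\to\infty$,
$$\alpha(J_M^*-\epsilon/3)-\beta\ \le\ \mathbb E\,J_{M'}(\hat\pi)\ \le\ J_M(\mathcal T)+\epsilon/3+o(1).$$
So every flat grouping has $J_M(\mathcal T)\ge\alpha J_M^*-\beta-2\epsilon/3$. Proposition 4.2 finishes the proof. $\square$

**Proof of Corollary 5.5.** Let $k<x<x'<k+1$. Clearly $\mathcal L_{\mathcal C}(x)\ge\mathcal L_{\mathcal C}(x')$.

If $\beta>\mathcal L_{\mathcal C}(x')$, then $(1,\beta)$ is $(m,\delta)$-attainable with $N^{x'}$ samples for some $m,\delta$. Apply Theorem 5.3(i) with $\eta<x-k$, for each $L$ and $\epsilon$. This gives $\mathcal L_{\mathcal C}(x)\le\beta$. $\square$

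**Proof of Corollary 5.6.** Every function on $\mathcal A^N$ has the Newton expansion
$$g(\mathbf a)=\sum_{I\subseteq[N]}\Big(\prod_{i\in I}\Delta_i\Big)g(a_0,\dots,a_0),$$
where $\Delta_i$ compares $a^i$ with $a_0$. Its truncation to $|I|\le r$ is determined by $O(N^r)$ exact queries and is exact for functions of degree $r$. If $\|g\|_{\le r}\le\delta$, the truncation has norm at most $\sum_{j\le r}\binom Nj\delta N^{-j}\le3\delta$.

Every game in $\mathcal C_N[r,\delta,L']$ can therefore be recovered to uniform error $4\delta$. Planning in any game consistent with this estimate loses $O(\delta)$ by (1). Apply Theorem 5.3(ii) with $k=m=r$ and $\delta$ small. This proves the upper bound, and shows that $\mathcal L_{\mathcal C}(x)=0$ for $x>r$.

The games (8) have degree $r$ and a fixed profile, and require $\Omega(N^r)$ samples at a fixed accuracy. They embed in any $\mathcal S$ and any $\mathcal A$ with $|\mathcal A|\ge2$: use uniform next states and map the actions onto $\{\pm1\}$. Hence $\mathcal L_{\mathcal C}(x)>0$ for $x<r$. $\square$

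**Proof of Corollary 5.7.** The closure assumptions make $\mathcal C^{\mathcal K}$ a structure. Choose a permutation-symmetric $h$ in the interior of $\mathcal K$ with values in $[0,1]$. Choose $c_0>0$ such that $h+u\in\mathcal K$ whenever $\max|u|\le c_0$. Let $\bar h(\mathbf a)$ be the average of $h$ over all sets of $r$ agents. This game is smooth with a profile independent of $N$.

Fix a set $I$ of $r$ agents and the actions of all others. The restriction of $\bar h$ to $I$ has the form $\sum_{I'\subseteq I}c_{I'}h_{I'}$. Here $h_{I'}$ is an average of functions obtained from $h$ by fixing the arguments outside $I'$, and for large $N$,
$$c_{I'}=\binom{N-r}{r-|I'|}\Big/\binom Nr\ge c_1N^{-|I'|}.$$

If $\|g\|_{\le r}\le\delta$, the Newton expansion writes the restriction of $g$ as $\sum_{I'\subseteq I}g_{I'}$. Each $g_{I'}$ depends only on the arguments in $I'$ and is bounded by $\delta N^{-|I'|}$. For $\delta\le\theta c_0c_1$, it follows that
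$$\theta c_{I'}h_{I'}+(1-\theta)g_{I'}\in\mathcal K.$$
Consequently, for every $f\in\mathcal C_N^{\mathcal K}[r,\delta,L']$, the game $(1-\theta)f+\theta\bar h$ is a smooth member of $\mathcal C_N^{\mathcal K}$.

Exact queries to this mixture can be simulated using queries to $f$. Running the assumed learner on it shows that
$$\Big(\alpha,\ \frac{\beta+\theta}{1-\theta}\Big)$$
is $(r,\delta)$-attainable with $e^{o(N)}$ exact queries. Take $\theta$ small and apply Theorem 5.3(ii) with $k=m=r$. $\square$
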